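\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tol}{\mathsf{tol}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tr}{^{\mathsf T}}
\DeclareMathOperator{\diag}{diag}

\title{An entrywise backward stable interior point method\\ for convex quadratic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short step interior point method for linear and convex quadratic programs that is backward stable entry by entry. It returns an exact primal-dual solution of a convex program whose nonzero coefficients differ from the given ones by a relative amount $\eps$, or an exact certificate that such a program has no solution. Zeros in the matrices stay zero. Zeros in the right-hand side and the cost vector move by less than any prescribed tolerance. Nothing is assumed about rank, scaling, conditioning, degeneracy, feasibility or the size of a solution. For dimension $N$ and input length $L$, the method takes $O(\sqrt N L)$ iterations in expectation and needs only $\log_2(1/\eps)+O(\log L)$ binary digits.
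\end{abstract}

\section{Introduction}

We consider the convex quadratic program in standard form
\begin{equation}\tag{QP}\label{QP}
\min_{x\in\R^n}\ \tfrac12x\tr Qx+c\tr x\qquad\text{subject to}\qquad Ax=b,\quad x\ge0 .
\end{equation}
Here $A\in\R^{m\times n}$, the matrix $Q$ is symmetric positive semidefinite, and all data are floating-point numbers. Such a number records a coefficient up to a small relative error. The natural goal for a solver is therefore the exact answer to a problem that agrees with \eqref{QP} in the leading digits of every coefficient.

Call $(\hat Q,\hat A,\hat b,\hat c)$ an \emph{$\eps$-neighbour} of the data if $\hat Q$ is symmetric positive semidefinite and, entry by entry,
\[
|\hat Q-Q|\le\eps|Q|,\qquad|\hat A-A|\le\eps|A|,\qquad|\hat b-b|\le\eps|b|,\qquad|\hat c-c|\le\eps|c| .
\]
Let $U\ge2$ be such that all nonzero data have modulus in $[1/U,U]$. For $\eps,\tol\in(0,\frac12]$ put
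\[
N:=n+2m+1,\qquad L:=N\log(NU/\eps)+\log(1/\tol).
\]
We write $u$ for the unit roundoff.

\begin{thm}[Entrywise backward stability]\label{thm:main}
There is an absolute constant $C$ with the following property. If $u\le\eps/(CN^{16}L)$, then Algorithm~\ref{alg}, run in floating-point arithmetic, returns one of three answers.
\begin{itemize}
\item[(a)] \emph{An optimal pair} $x\ge0$, $y$. There are an $\eps$-neighbour and vectors $\delta b,\delta c$, supported on the zero entries of $b$ and $c$, such that
\[
\hat Ax=\hat b+\delta b,\qquad s:=\hat Qx+\hat c+\delta c-\hat A\tr y\ge0,\qquad x\tr s=0
\]
hold exactly. Moreover,
\[
\|(\delta b,\delta c)\|_\infty\le\frac{\tol}{1+\|x\|_1+\|y\|_1},\qquad
|\delta b|\le\eps|A|x,\qquad|\delta c|\le\eps\big(|Q|x+|A|\tr|y|\big).
\]
\item[(b)] \emph{A proof of infeasibility} for the given data: a vector $y$ with $A\tr y\le0$ and $b\tr y>0$.
\item[(c)] \emph{An improving ray} of an $\eps$-neighbour: a vector $x\ge0$ with $\hat Ax=0$, $\hat Qx=0$ and $\hat c\tr x<0$.
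\end{itemize}
The algorithm works in passes of $O(\sqrt NL)$ iterations, and an iteration takes $O(N^3)$ floating-point operations. There are never more than $N$ passes, and fewer than two in expectation.
\end{thm}

To our knowledge, no guarantee of this kind was known for a polynomial method in working precision, even for $Q=0$. The theorem compares with earlier work as follows.

\begin{enumerate}
\item \emph{There are $O(\log L)$ guard digits.} Our starting point is the method of Neuenhofen and Bellavia \cite{NB}, who prove stability without regularity assumptions. Their word length is proportional to the logarithms of the data norms, of $1/\tol$, and of a bound $\pi$ on the solution. For \eqref{QP}, $\log\pi$ can be of order $N\log U$. The analyses in \cite{CP,GPV,Vera} likewise use a word length that grows at least like the logarithm of a condition number. Here no condition number appears, and $U$ and $1/\tol$ enter the word length through a double logarithm. The remaining $\log_2(1/\eps)-O(1)$ digits are needed already for the constraint $3x=1$.

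\item \emph{The error is entrywise.} A normwise error bound allows small coefficients to be erased. Take the example from \cite{NB} of maximizing $x_1$ subject to $\alpha x_1+x_2=1$, $x\ge0$, with $0<\alpha\ll u$. A normwise perturbation of size $u$ can make this problem unbounded. Our method returns $x_1=(1+O(\eps))/\alpha$. The notion of an $\eps$-neighbour is also unaffected by the units chosen for variables and constraints. Entrywise backward errors go back to Oettli and Prager \cite{OP}. Even for linear systems, the classical way of attaining them, iterative refinement, needs hypotheses on conditioning and scaling \cite{Skeel}.

\item \emph{The vectors $x$ and $y$ solve the same problem.} In (a) one matrix $\hat A$ serves both the primal and the dual conditions, and $\hat Q$ is symmetric and semidefinite. This is strong stability in the sense of Bunch \cite{Bunch}. It does not follow from entrywise small residuals; compare \cite{Rump}. For example, minimize $x_1+x_2$ over $x\ge0$ with the constraint $x_1-x_2=0$ stated twice. At $x=(1,1)$, $y=(Y,-Y)$, every residual of the optimality conditions is $O(1/Y)$ relative to the terms in its own equation. Yet every neighbour has optimal value $0$. Statement (a) excludes this answer. For the difficulties that the simplex method has with backward stability, see \cite{Ogr}.

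\item \emph{Every instance is covered.} The classical error analyses of interior point steps are made near a strictly complementary solution \cite{MWright,SWright}. We need neither a solution nor a bound $\pi$, and a feasible problem is never declared infeasible. Every linear system that we solve has condition number at most $N^{O(1)}L/\eps$.

\item \emph{The iteration bound is the classical one.} A pass takes the $O(\sqrt NL)$ iterations known from exact arithmetic \cite{KMY}, with one linear system each. The exact solution of the given data can of course be computed with long numbers. For linear programs this can be done by refinement around a low-precision solver \cite{GS}, and now even in strongly polynomially many exact operations (see \cite{LTF}). Our method uses no long numbers, not even for residuals.
\end{enumerate}

The main idea is to read the scaled constraint matrix as a flow on a graph. We write the Newton equations in terms of the cuts of a maximum spanning tree, and we move the errors into the coefficients on the tree. Several ingredients are known. Spanning tree bases are used for ill-conditioned network systems in \cite{RV,Vav}. Cancellation is avoided by means of known row sums in \cite{GTH}. Regularized Newton systems appear in \cite{FO,NB}, and the artificial variable is the one of \cite{KMY}. From \cite{NB} we adapt the enveloped neighbourhood and the error-reset step. In our version both act on the data and not on the iterate.

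The result has limits. The zeros of $b$ and $c$ are kept only up to $\tol$, although $\tol$ may be exponentially smaller than $u$. A free variable has to be split, and its two columns are then perturbed independently. We have not tried to reduce the power of $N$, and we make no claim about practical speed.

Section~2 states the method. Section~3 contains the results that do not depend on the arithmetic, and Section~4 treats rounding errors. The proofs are in Appendices~A and~B, and the method parameters are listed in Appendix~C.

\subsection{Notation}
Moduli and inequalities are entrywise, and $\circ$ is the entrywise product. The vector of ones is $\one$, the unit vectors are $e_i$, and $e_0:=0$. For a matrix, $\diag(Q)$ is its diagonal part. An array $X'$ is \emph{within $\delta$ of} $X$ if $|X'-X|\le\delta|X|$. The constants in $O(\cdot)$ are absolute.

We use the standard model of floating-point arithmetic \cite{Higham}. Arithmetic operations and square roots have relative error at most $u$. Comparisons, sign changes and multiplications by powers of two are exact. There is no overflow or underflow.

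\section{The Algorithm}

\paragraph{Embedding}
A \emph{triple} $X=(K,H,g)$ consists of a skew-symmetric matrix $K\in\R^{N\times N}$, a symmetric matrix $H\in\R^{N\times N}$ and a vector $g\in\R^N$. Only one triangle of each matrix is stored. For $d>0$ and $D=\diag(d)$ define
\[
w(X):=(K+H)\one+g,\qquad X^d:=(DKD,\,DHD,\,Dd_0)\quad\text{with }d_0:=g .
\]
We replace each equation of \eqref{QP} by two inequalities, widened by a relative amount $t$:
\[
A_t:=\begin{pmatrix}A+t|A|\\-A+t|A|\end{pmatrix},\qquad
b_t:=\begin{pmatrix}b-t|b|\\-b-t|b|\end{pmatrix}.
\]
The unknowns are $z=(x,v,z_N)\in\R^N$. The vector $v=(v^+,v^-)$ holds the multipliers of $A_tx\ge b_t$, and $z_N$ is artificial. With the method parameters $\eps_0$ and $R$, put $Q':=Q+8N\eps_0\diag(Q)$ and $M_t:=(S_t,P,q_t)$, where
\[
S_t:=\begin{pmatrix}0&-A_t\tr&\one\\A_t&0&\one\\-\one\tr&-\one\tr&0\end{pmatrix},\qquad
P:=\begin{pmatrix}Q'&0&0\\0&0&0\\0&0&0\end{pmatrix},\qquad
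q_t:=\begin{pmatrix}c\\-b_t\\NR\end{pmatrix}.
\]
Then $w(M_t^z)=z\circ((S_t+P)z+q_t)$ is the vector of complementarity products. The central path is given by $w(M_t^z)=\tau\one$.

\paragraph{Spaces}
We use the following neighbourhood of the central path and its envelope:
\begin{align*}
\cN(\tau)&:=\{X:\ \|w(X)-\tau\one\|_1\le\tau/10\},\\
\cN(\tau,\nu)&:=\{X:\ \text{some }\hat X\in\cN(\tau)\text{ is within $\nu$ of }X\}.
\end{align*}

\paragraph{The tree}
Let $X=(K,H,g)$ with $H\succeq0$, let $\tau>0$, and let $\kappa$ be the parameter from Appendix~C. In the complete graph on $\{0,1,\dots,N\}$, give the edge $\{i,j\}$ with $i,j\ge1$ the weight $|K_{ij}|$. Give the edge $\{i,0\}$ the largest modulus in the list
\begin{equation}\label{list}
\kappa\tau,\quad g_i,\quad H_{ii},\quad H_{i1},\dots,H_{iN}.
\end{equation}
Take a spanning tree of maximum weight and root it at $0$. For $a\ge1$, let $p(a)$ be the parent of $a$, let $\gamma_a$ be the weight of $\{a,p(a)\}$, and let $V_a$ consist of $a$ and its descendants. No edge leaving $V_a$ is heavier than the tree edge, so
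\begin{equation}\label{cut}
|K_{ij}|,\ |H_{il}|,\ |g_i|,\ \kappa\tau\ \le\ \gamma_a\qquad\text{for all }i\in V_a,\ j\notin V_a\text{ and all }l .
\end{equation}
Put $W:=\diag(\gamma)$, and let $T$ be the matrix whose $a$th column is the indicator vector of $V_a$. With the convention $\Delta_0=0$,
\begin{equation}\label{basis}
\Delta=T\eta\iff\eta_a=\Delta_a-\Delta_{p(a)}\ \ \forall a,\qquad\quad
\beta=T\tr\rho\iff\rho=\sum_a\beta_a(e_a-e_{p(a)}).
\end{equation}

The \emph{carrier} of $a$ is $K_{a,p(a)}$ if $p(a)\neq0$. If $p(a)=0$, it is the first item of largest modulus in \eqref{list} for $i=a$. We call $a$ \emph{loose} if its carrier is $\kappa\tau$.

For $\beta\in\R^N$, the \emph{shift} $X\ominus\beta$ is obtained as follows. For each $a$ that is not loose, subtract $\beta_a$ from the carrier; the transposed entry changes accordingly. If the carrier is $H_{aj}$ with $j\ne a$, also add $\beta_a$ to $H_{jj}$. By construction,
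\begin{equation}\label{shift}
w(X\ominus\beta)=w(X)-\sum_{a\text{ not loose}}\beta_a(e_a-e_{p(a)}).
\end{equation}

\paragraph{Working strategy of the algorithm}
The algorithm stores $z$ and a scaled triple $X$. The problem being solved at any moment is $X^{1/z}$, which is allowed to drift slowly away from $M_t$.

Rounding errors in $w(X)$ may be far larger than $\tau$, so they cannot be corrected by moving $z$. They have to go into the data. But a skew-symmetric change inside a set of vertices does not alter the sum of $w(X)$ over that set. This sum must therefore be accurate relative to the edges that \emph{leave} the set, however heavy the edges inside may be. The two steps of an iteration are arranged accordingly.

Write $h:=H\one+g$. The \emph{reset step} computes $\beta=T\tr(w(X)-\tau\one)$ from
\begin{equation}\label{beta}
\beta_a=\sum_{i\in V_a}\Big(h_i-\tau+\sum_{j\notin V_a}K_{ij}\Big),
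\end{equation}
in which the edges inside $V_a$ have cancelled. It then sets
\begin{equation}\label{reset}
X^\circ:=X\ominus\beta,\qquad w^\circ:=\tau\one+\sum_{a\text{ loose}}\beta_ae_a .
\end{equation}

The \emph{path step} is a regularized Newton step towards a smaller value $\tau'$, using the same tree. Define $G_{aa}:=0$ and, for $a\neq b$,
\begin{equation}\label{G}
G_{ab}:=\begin{cases}
\sum_{i\in V_a}\sum_{j\in V_b}K^\circ_{ij}&\text{if }V_a\cap V_b=\emptyset,\\[2pt]
\sum_{i\in V_a}\big(w^\circ_i-h^\circ_i-\sum_{j\notin V_b}K^\circ_{ij}\big)&\text{if }V_a\subset V_b,\\[2pt]
-G_{ba}&\text{if }V_b\subset V_a.
\end{cases}
\end{equation}
Put
\begin{equation}\label{B}
B_{ab}:=\tau'|V_a\cap V_b|+\sum_{i\in V_a}\sum_{j\in V_b}H^\circ_{ij}+G_{ab}.
\end{equation}
The step multiplies $z$ by the vector $d$ given by
\begin{equation}\label{newton}
\big(W^{-1/2}BW^{-1/2}+\omega I\big)\xi=W^{-1/2}T\tr(\tau'\one-w^\circ),\qquad d:=\one+TW^{-1/2}\xi .
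\end{equation}

At the end of the path, a small $z_N$ signals an optimal pair. Otherwise the largest entries of $z$ yield a certificate, except for fewer than half of the values of $t$.

\begin{algorithm}[t]
\caption{Entrywise backward stable interior point method}\label{alg}
\begin{algorithmic}[1]
\State Compute the parameters of Appendix~C.
\For{$t\in\{20k\eps_0:k=1,\dots,2N\}$ in random order}\Comment{one pass}
\State \textit{// Initialization}
\State $z:=(R,\dots,R,\Gamma R)$,\quad $\tau:=\tau_A$,\quad $X:=M_t^z$
\State \textit{// Path-following}
\While{$\tau>\tau_E$}\Comment{$X\in\cN(\tau,\nu)$}
\State Compute the tree of $(X,\tau)$.
\State Compute $X^\circ,w^\circ$ from \eqref{beta}, \eqref{reset}.\Comment{reset step}
\State $\tau':=\sigma\tau$. Compute $d$ from \eqref{G}--\eqref{newton} by Householder QR.\Comment{path step}
\State $X:=(X^\circ)^d$,\quad $z:=z\circ d$,\quad $\tau:=\tau'$
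\EndWhile
\State \textit{// Termination, with $z=(x,v^+,v^-,z_N)$}
\State Choose $\zeta\in\{\zeta_0\Gamma^{-k}:0\le k\le N\}$ with no entry of $z$ in $[\zeta/\Gamma,\zeta)$.
\If{$z_N<\zeta$}
\State Set the entries below $\zeta$ to zero; \Return (a) with $x$ and $y:=v^+-v^-$.
\EndIf
\State Choose $\ell\in\{\Gamma^k:2N+5\le k\le3N+4\}$ with no entry of $(x,v)$ in $[\ell,\Gamma\ell)$.
\State Set the entries of $x$ and $v$ below $\ell$ to zero.
\State \textbf{if} $b_{t-5\eps_0}\tr v>0$ \textbf{then} \Return (b) with $y:=v^+-v^-$.
\State \textbf{if} $(c-5\eps_0|c|)\tr x<0$ \textbf{then} \Return (c) with $x$.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Complexity}
The thresholds $\zeta$ and $\ell$ exist by the pigeonhole principle. Even after rounding,
\begin{equation}\label{tau}
1-\frac1{20\sqrt N}\le\frac{\tau'}{\tau}\le1-\frac1{100\sqrt N}.
\end{equation}
Hence a pass has at most $k_{\max}=O(\sqrt NL)$ iterations. The inner sums in \eqref{G} and \eqref{B} depend only on $(i,b)$. Thus $B$ is formed in $O(N^3)$ operations, which is also the cost of solving \eqref{newton}.

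\section{Proof of correctness}

The results of this section are proved in Appendix~A. They leave room for the errors estimated in Section~4.

\subsection{Initialization}
\begin{lem}\label{lem:init}
The starting point satisfies $M_t^z\in\cN(\tau_A)$. Every symmetric $\hat Q$ within $2\eps_0$ of $Q'$ satisfies $\hat Q\succeq\eps_0\diag(Q)$.
\end{lem}

\subsection{Path-following}
Throughout this subsection $X\in\cN(\tau,\nu)$ has $H\succeq0$. The tree, the carriers and all shifts refer to $(X,\tau)$, and $\tau'$ satisfies \eqref{tau}.

\begin{lem}[Shifts are small]\label{lem:shift}
If $Y$ is a triple within $3/4$ of $X$ and $|\beta|\le\delta\gamma$, then $Y\ominus\beta$ is within $4N\delta$ of $Y$.
\end{lem}

\begin{lem}[Reset step]\label{lem:reset}
We have $w(X^\circ)=w^\circ$ and $\|w^\circ-\tau\one\|_1\le0.11\tau$. Moreover $|\beta|\le O(N^4\omega)\gamma$, and $X^\circ$ is within $O(N^5\omega)\le1/10$ of $X$.
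\end{lem}

\begin{lem}[The Newton matrix has no large terms]\label{lem:B}
We have $B=T\tr(\tau'I+H^\circ+K^\circ)T$. Formulas \eqref{G} and \eqref{B}, with $h^\circ$ written out, express $B_{ab}$ as a sum of $O(N^2)$ terms of modulus at most $2\min\{\gamma_a,\gamma_b\}$.
\end{lem}

\begin{thm}[Path step]\label{thm:path}
Let $H^\circ\succeq0$. Suppose that $\xi$ solves \eqref{newton} after $E$ is added to the matrix and $f$ to the right-hand side, where
\begin{equation}\label{Ef}
\|E\|_2\le\phi\omega,\qquad\|f\|_2\le\phi\omega\sqrt{\kappa\tau}.
\end{equation}
Then $\|d-\one\|_2\le0.18$ and $(X^\circ)^d\in\cN(\tau',4N\omega)$.
\end{thm}

\subsection{Termination}
We call $z>0$ \emph{final} for $t$ if some triple $\hat M$ within $\eps_0$ of $M_t$ satisfies $0<w(\hat M^z)\le2\tau_E\one$. In the next two theorems, $y$ may have entrywise relative error $\eps_0$. The two tested inner products may have errors up to $\eps_0|b_0|\tr v$ and $\eps_0|c|\tr x$, respectively.

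\begin{thm}[Optimal pair]\label{thm:opt}
If $z$ is final for $t$ and $z_N<\zeta$, then the returned pair satisfies (a).
\end{thm}

\begin{thm}[Certificates]\label{thm:cert}
Let $z$ be final for $t$ with $z_N\ge\zeta$. Any vector returned as (b) or (c) has the stated property. Such a vector is returned unless $t$ belongs to a set of at most $N-1$ values, which depends only on the data and on $\eps_0$.
\end{thm}

\section{Numerical stability}

We assume $u\le\phi\omega/(C_2N^7)$ for a sufficiently large absolute constant $C_2$.

\subsection{Initialization}
Each entry of $M_t^z$ is a product of a bounded number of factors that are known to relative accuracy $O(u)$. By Lemma~\ref{lem:init}, the computed $X$ lies in $\cN(\tau_A,\nu)$, and $X^{1/z}$ is within $O(u)$ of $M_t$.

\subsection{Path-following}
\begin{thm}[One iteration]\label{thm:iter}
Suppose that the stored triple satisfies $X\in\cN(\tau,\nu)$, that $z>0$, and that $X^{1/z}$ is within $\eps_0/2$ of $M_t$. Then the iteration does not break down, and its computed results $X',z',\tau'$ satisfy
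\[
z'>0,\qquad X'\in\cN(\tau',\nu),\qquad(X')^{1/z'}\text{ is within }O(N^5\omega)\text{ of }X^{1/z}.
\]
\end{thm}
The proof is in Appendix~B. If the constant $C_1$ in the definition of $\omega$ is large enough, then
\[
(1+O(N^5\omega))^{k_{\max}+1}-1\le\eps_0/2 .
\]
By induction, the hypotheses of Theorem~\ref{thm:iter} hold throughout the pass and at its end.

\subsection{Termination}
At the end of a pass, some $\hat X\in\cN(\tau)$ with $\tau\le\tau_E$ is within $\nu$ of $X$. The triple $\hat M:=\hat X^{1/z}$ shows that $z$ is final. The remaining subtractions and inner products have errors of $O(u)|y|$, $O(Nu)|b_0|\tr v$ and $O(Nu)|c|\tr x$. So Theorems~\ref{thm:opt} and~\ref{thm:cert} apply.

At least $N+1$ of the $2N$ values of $t$ produce an answer, whatever the rounding errors are. Hence there are at most $N$ passes, and at most $(2N+1)/(N+2)<2$ in expectation.

\subsection{Sufficiently small value of $u$}
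By Appendix~C, $1/\phi=O(N^2)$ and $1/\omega=O(N^{6.5}L/\eps)$. The assumption of this section therefore follows from $u\le\eps/(CN^{16}L)$. This completes the proof of Theorem~\ref{thm:main}.

By Lemma~\ref{lem:B}, the matrix in \eqref{newton} has norm $O(N^3)$, and its symmetric part is at least $\omega I$. Its condition number is thus $O(N^3/\omega)=N^{O(1)}L/\eps$.

\section{Conclusions}

An interior point method can follow the central path over any range of scales with a word length that grows only like the logarithm of the number of iterations. All rounding errors are accounted for by small relative changes of individual coefficients, and these changes preserve duality and convexity.

Two questions remain open. The first is whether the terms $\delta b$ and $\delta c$ in (a) can be removed at the same cost. They are absent when $b$ and $c$ have no zero entries. The second is whether the factor $L$ in the condition on $u$, which comes from adding up the drift of all iterations, can be avoided.

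\appendix
\section{Proofs of the correctness section}

\subsection{Proofs of the Initialization section}
\begin{proof}[Proof of Lemma~\ref{lem:init}]
At the starting point $w_N=\Gamma R\,(NR-(N-1)R)=\tau_A$. For $i<N$ we have $|w_i-\tau_A|\le2NUR^2$. Since $\Gamma\ge20N^2U$, the first claim follows. For the second, $|Q'_{ij}|\le1.1\sqrt{Q_{ii}Q_{jj}}$ and the Cauchy--Schwarz inequality give
\[
|x\tr(\hat Q-Q')x|\le2.2\,\eps_0\Big(\sum_i\sqrt{Q_{ii}}\,|x_i|\Big)^2\le2.2\,N\eps_0\;x\tr\diag(Q)x .\qedhere
\]
\end{proof}

\subsection{Proofs of the Path-following section}
\begin{proof}[Proof of Lemma~\ref{lem:shift}]
In $X$, the carrier of $a$ has modulus $\gamma_a$. If it is $H_{aj}$ with $j\ne a$, then $|H_{aj}|>H_{aa}$ by the order of \eqref{list}. Semidefiniteness then gives $H_{jj}\ge|H_{aj}|=\gamma_a$. So every entry of $Y$ that is changed by $\pm\beta_a$ has modulus at least $\gamma_a/4$. No entry is changed more than $N$ times.
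\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reset}]
The identity $w(X^\circ)=w^\circ$ follows from \eqref{basis} and \eqref{shift}. Let $\hat X\in\cN(\tau)$ be within $\nu$ of $X$, and let $\hat\beta$ be given by \eqref{beta} with the entries of $\hat X$. That formula involves at most $2N^2$ entries, so \eqref{cut} gives
\[
|\beta_a-\hat\beta_a|\le2N^2\nu\gamma_a=10N^3\omega\gamma_a .
\]
Since $\hat\beta=T\tr(w(\hat X)-\tau\one)$, we have $|\hat\beta_a|\le\tau/10\le\gamma_a/\kappa=O(N^4\omega)\gamma_a$. This bounds $\beta$, and Lemma~\ref{lem:shift} bounds $X^\circ-X$.

The loose vertices are children of the root. Their sets $V_a$ are therefore disjoint, and they have $\gamma_a=\kappa\tau$. Using $\omega\kappa=\phi^2$,
\[
\sum_{a\text{ loose}}|\beta_a|\le\tau/10+10N^4\phi^2\tau\le0.11\tau .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:B}]
By Lemma~\ref{lem:reset}, $K^\circ\one=w^\circ-h^\circ$. Together with skew-symmetry this gives $G=T\tr K^\circ T$.

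Every entry $K^\circ_{ij}$ in \eqref{G} belongs to an edge that leaves both $V_a$ and $V_b$. Every entry of $H^\circ$ that occurs has an index in $V_a$ and an index in $V_b$. The terms $g_i^\circ$, $w^\circ_i$ and $\tau'$ occur only for $i\in V_a\cap V_b$, and the last two are at most $2\tau\le\kappa\tau$. Now apply \eqref{cut} to both $a$ and $b$, and recall that $X^\circ$ is within $1/10$ of $X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Put $\eta:=W^{-1/2}\xi$, $\Delta:=T\eta=d-\one$, $r:=\tau'\one-w^\circ$ and $\psi:=f-E\xi$.

\emph{Size of the step.} By \eqref{tau} and Lemma~\ref{lem:reset}, $\|r\|_2\le0.16\tau\le0.169\tau'$. Multiply the perturbed system by $\xi\tr$. By Lemma~\ref{lem:B},
\[
\tau'\|\Delta\|_2^2+\Delta\tr H^\circ\Delta+\omega\|\xi\|_2^2=\Delta\tr r+\xi\tr\psi .
\]
On the right we use
\[
\Delta\tr r\le\frac{\tau'}2\|\Delta\|_2^2+\frac{\|r\|_2^2}{2\tau'},\qquad
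\xi\tr\psi\le\Big(\phi+\frac14\Big)\omega\|\xi\|_2^2+\frac{\|f\|_2^2}{\omega}\le\frac\omega2\|\xi\|_2^2+\phi^4\tau .
\]
This yields
\begin{equation}\label{energy}
\tau'\|\Delta\|_2^2+\omega\|\xi\|_2^2\le\|r\|_2^2/\tau'+2\phi^4\tau\le0.03\,\tau' .
\end{equation}
Hence $\|\Delta\|_2\le0.18$, and $|\eta_a|\le0.26$ by \eqref{basis}. Also $\|\xi\|_2\le0.18\sqrt{\tau/\omega}=0.18\sqrt{\kappa\tau}/\phi$. By \eqref{Ef} it follows that $\|\psi\|_2\le0.2\,\omega\sqrt{\kappa\tau}$.

\emph{The defect.} Let $\rho:=(\tau'I+H^\circ+K^\circ)\Delta-r$ and $\lambda:=T\tr\rho$. The perturbed system says that
\[
\lambda_a=\sqrt{\gamma_a}\,\psi_a-\omega\gamma_a\eta_a .
\]
Since $\gamma_a\ge\kappa\tau$, we obtain
\begin{equation}\label{defect}
|\lambda_a|\le\omega\gamma_a/2,\qquad
\sum_a|\lambda_a\eta_a|\le\|\psi\|_2\|\xi\|_2+\omega\|\xi\|_2^2\le\phi\tau+\omega\|\xi\|_2^2 .
\end{equation}

\emph{Moving the defect into the data.} The triple $Y:=(X^\circ)^d$ is within $3/4$ of $X$, and
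\[
w(Y)=d\circ\big(w^\circ+(H^\circ+K^\circ)\Delta\big)=\tau'(\one-\Delta\circ\Delta)+d\circ\rho .
\]
Put $\lambda'_a:=\lambda_a(1+\Delta_{p(a)})$, so that $|\lambda'|\le\omega\gamma$. By \eqref{basis},
\[
d\circ\rho=\sum_a\lambda'_a(e_a-e_{p(a)})+\sum_a\lambda_a\eta_ae_a .
\]
By Lemma~\ref{lem:shift}, $\hat Y:=Y\ominus\lambda'$ is within $4N\omega$ of $Y$. By \eqref{shift},
\[
w(\hat Y)-\tau'\one=-\tau'\Delta\circ\Delta+\sum_a\lambda_a\eta_ae_a+\sum_{a\text{ loose}}\lambda'_ae_a .
\]
By \eqref{energy} and \eqref{defect}, this vector has $1$-norm at most $0.03\tau'+\phi\tau+N\phi^2\tau\le\tau'/10$.
\end{proof}

\subsection{Proofs of the Termination section}
Let $z$ be final, with $\hat M=(\hat S,\hat P,\hat q)$. Put $s:=(\hat S+\hat P)z+\hat q$. Then $0<z_is_i\le2\zeta^3$ for all $i$. The triple $\hat M$ has the block structure of $M_t$. We write $\hat Q$ and $\hat c$ for its blocks in the places of $Q'$ and $c$, and $\alpha$ for the last column of $\hat S$. Thus $\alpha_N=0$ and $0.99\le\alpha_i\le1.01$ for $i<N$. Every entry of $\hat M$ other than $\hat q_N$ has modulus at most $2U$. From $s_N=\hat q_N-\alpha\tr z>0$ we get
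\begin{equation}\label{size}
\|(x,v)\|_1\le2NR .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Let $\tilde z=(\tilde x,\tilde v,0)$ be $z$ with the entries below $\zeta$ set to zero. These entries are in fact below $\zeta/\Gamma$. Put $\tilde s:=(\hat S+\hat P)\tilde z+\hat q$ and $\zeta_1:=\eps_0\zeta/(4U)$. We have $|\tilde s_i-s_i|\le2NU\zeta/\Gamma$, and $s_i\le2\zeta^2$ whenever $\tilde z_i>0$. Hence
\begin{equation}\label{approx}
\tilde s_i\ge-\zeta_1\quad\text{for all }i,\qquad\quad|\tilde s_i|\le\zeta_1\quad\text{if }\tilde z_i>0 .
\end{equation}

\emph{Merging the two copies of each row.} Write the perturbed versions of $A_t$ and $b_t$ as $(A^+;-A^-)$ and $(b^+;-b^-)$. Both $(A^+,b^+)$ and $(A^-,b^-)$ are within $t+2\eps_0$ of $(A,b)$. Also $A^+-A^-\ge t|A|$ and $b^--b^+\ge t|b|$. For now let $y=\tilde v^+-\tilde v^-$ be exact. We define row $i$ of $(\hat A,\hat b)$ in three cases.
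\begin{enumerate}
\item If exactly one of $\tilde v_i^\pm$ is positive, take the corresponding row $(A_i^\pm,b_i^\pm)$.
\item If both vanish, then $A_i^+\tilde x-b_i^+\ge-\zeta_1$ and $A_i^-\tilde x-b_i^-\le\zeta_1$. Take a convex combination of the two rows whose residual has modulus at most $\zeta_1$.
\item If both are positive, add the two corresponding entries of $s$. This gives $t(|A|x+|b|)_i\le4\zeta^2<t\zeta/U$. Hence $b_i=0$, and $\tilde x_j=0$ whenever $A_{ij}\ne0$. Take $\hat b_i=0$. Take $\hat A_i=A_i^+$ if $y_i\ge0$, and $\hat A_i=A_i^-$ otherwise. Then
\[
\tilde v_i^+A_i^+-\tilde v_i^-A_i^--y_i\hat A_i=\min\{\tilde v_i^+,\tilde v_i^-\}\,(A_i^+-A_i^-)\ge t\zeta|A_i| .
\]
\end{enumerate}
In every case $|\hat A\tilde x-\hat b|_i\le\zeta_1$. Consider the dual slack $\hat Q\tilde x+\hat c-\hat A\tr y$. In a column $j$ that meets a row of case~3, it is at least $t\zeta/U-\zeta_1>0$, and $\tilde x_j=0$. In every other column it equals $\tilde s_j$. The rounding error in $y_i$ is undone by rescaling row $i$ of $(\hat A,\hat b)$ by a factor within $2\eps_0$ of $1$.

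\emph{The remaining residuals.} By \eqref{approx}, corrections of modulus at most $2\zeta_1$ to the entries of $\hat b$, and at most $\zeta_1$ to those of $\hat c$, make the optimality conditions exact. Where $b_i$ or $c_j$ is nonzero, the correction is a relative change of at most $\eps_0$, and we include it in $\hat b$ or $\hat c$. All relative changes together are at most $(40N+8)\eps_0\le\eps$. By Lemma~\ref{lem:init}, $\hat Q\succeq0$.

The other corrections form $\delta b$ and $\delta c$. By \eqref{size},
\[
2\zeta_1(1+\|\tilde x\|_1+\|y\|_1)\le6NR\zeta_1\le R\zeta_0\le\tol .
\]
If $b_i=0$ and $(|A|\tilde x)_i=0$, row $i$ needs no correction. Otherwise $(|A|\tilde x)_i\ge\zeta/U$ for such a row. Hence $|\delta b|\le\eps|A|\tilde x$. Likewise, a column with $c_j=0$ needs no correction if it meets a row of case~3, or if $(|Q|\tilde x+|A|\tr|y|)_j=0$. In the remaining columns this sum is at least $\zeta/(2U)$. This gives the bound on $\delta c$.
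\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
\emph{Step 1: the large entries.} Since $z_N\ge\zeta$, we have $s_N\le2\zeta^2$. So some entry of $(x,v)$ is at least $R/2$. Skew-symmetry gives
\begin{equation}\label{gap}
x\tr\hat Qx+\hat q_Nz_N+\sum_{i<N}\hat q_iz_i=z\tr s\le2N\zeta^3\le1 .
\end{equation}
With \eqref{size}, this implies $z_N\le6U$ and $x\tr\hat Qx\le5NUR$. If $Q_{jj}>0$, Lemma~\ref{lem:init} then gives $x_j^2\le5NU^2R/\eps_0\le\Gamma R<\ell^2$.

Let $\Lambda:=\{i:z_i\ge\Gamma\ell\}$. Let $\bar z=(\bar x,\bar v,0)$ agree with $z$ on $\Lambda$ and vanish elsewhere. The algorithm tests $\bar x$ and $\bar v$. By the preceding bounds,
\[
\alpha\tr\bar z\ge R/4,\qquad Q\bar x=0,\qquad\hat P\bar z=0 .
\]
All entries of $z$ outside $\Lambda$ are below $\ell$. Together with \eqref{gap}, this gives
\begin{equation}\label{large}
|s_i-(\hat S\bar z)_i|\le2NU\ell\quad(i<N),\qquad\quad\hat q\tr\bar z\le2NU\ell .
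\end{equation}
Every nonzero term of $|S_0|\bar z$ or $|q_0|\tr\bar z$ is at least $\Gamma\ell/U\ge2NU\ell/\eps_0$. Hence $(\hat S\bar z)_i\ge-\eps_0(|S_0|\bar z)_i$ for $i<N$, and $\hat q\tr\bar z\le\eps_0|q_0|\tr\bar z$. (If there is no nonzero term, both sides vanish.) Since $|\hat S-S_t|\le2\eps_0|S_0|$ and $|\hat q-q_t|\le2\eps_0|q_0|$, we obtain
\begin{equation}\label{ray}
A_{t+3\eps_0}\bar x\ge0,\qquad A_{t-3\eps_0}\tr\bar v\le0,\qquad(c-3\eps_0|c|)\tr\bar x\le b_{t-3\eps_0}\tr\bar v .
\end{equation}

\emph{Step 2: the answers are valid.} Suppose that the test for (b) succeeds. Then $b_{t-6\eps_0}\tr\bar v>0$. With \eqref{ray}, the exact difference $y=\bar v^+-\bar v^-$ satisfies
\[
A\tr y\le-(t-3\eps_0)|A|\tr(\bar v^++\bar v^-),\qquad b\tr y>(t-6\eps_0)|b|\tr(\bar v^++\bar v^-).
\]
As $t\ge20\eps_0$, the rounded $y$ satisfies (b).

Suppose that the test for (c) succeeds. Then $(c-6\eps_0|c|)\tr\bar x<0$, and \eqref{ray} says that $|A\bar x|\le(t+3\eps_0)|A|\bar x$. Replace $c$ by $c-6\eps_0|c|$. Replace each row $A_i$ with $|A_i|\bar x>0$ by $A_i-\frac{A_i\bar x}{|A_i|\bar x}|A_i|$. Keep $Q$ and $b$. This neighbour satisfies (c).

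Finally, suppose that $|q_0|\tr\bar z>0$. Then \eqref{ray} gives $(c-4\eps_0|c|)\tr\bar x<b_{t-4\eps_0}\tr\bar v$. So the left side is negative or the right side is positive, and one of the tests succeeds despite its error. A pass can therefore fail only if $q_0$ vanishes on $\Lambda$.

\emph{Step 3: the exceptional values of $t$.} Let $J(t)$ be the union of the supports of all $x'\ge0$ with $A_tx'\ge0$ that vanish wherever $c_j\ne0$ or $Q_{jj}\ne0$. Let $I(t)$ be the union of the supports of all $v'\ge0$ with $A_t\tr v'\le0$ that vanish wherever $b_0$ is nonzero. As $t$ grows, $J(t)$ increases and $I(t)$ decreases. Together they change at most $n+2m=N-1$ times.

Call $t$ \emph{exceptional} if $J$ or $I$ is not constant on $[t-8\eps_0,t+8\eps_0]$. These intervals are disjoint for the $2N$ values used by the algorithm, so at most $N-1$ values are exceptional. Assume from now on that $t$ is not exceptional and that $q_0$ vanishes on $\Lambda$. We derive a contradiction.

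By \eqref{ray}, the support of $\bar x$ lies in $J(t+3\eps_0)=J(t-8\eps_0)$. That of $\bar v$ lies in $I(t-3\eps_0)=I(t+8\eps_0)$. Adding up vectors from the definitions of these sets gives a vector $z'=(x',v',0)\ge0$ that is positive on $\Lambda$ and satisfies
\[
\hat Pz'=0,\qquad\hat q\tr z'=0,\qquad(S_tz')_i\ge8\eps_0(|S_0|z')_i\quad(i<N).
\]
The first two properties depend only on the support of $z'$.

\emph{Step 4: bounding the entries of $z'$.} Sort the positive entries of $z'$. Split them into groups wherever the ratio of consecutive entries exceeds $\Gamma$. Rescale each group so that these ratios become $\Gamma$ and the smallest entry becomes $1$. All positive entries now lie in $[1,\Gamma^N]$.

Fix a row $i<N$ that meets the support. Let $\mu$ be the contribution to $(|S_0|z')_i$ of the highest group that it meets. Both before and after rescaling, the lower groups contribute at most $NU^2\mu/\Gamma\le\eps_0\mu/10$ to $(|S_0|z')_i$. Their contribution to $(S_tz')_i$ has modulus at most $\eps_0\mu/5$. So the highest group contributes at least $7.8\eps_0\mu$ to $(S_tz')_i$, and this inequality survives the rescaling. For the rescaled vector we get $(S_tz')_i\ge7\eps_0(|S_0|z')_i$, and hence
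\begin{equation}\label{margin}
(\hat Sz')_i\ge\eps_0(|S_0|z')_i\qquad(i<N).
\end{equation}

\emph{Step 5: the contradiction.} Let $Z$ be the set of $i<N$ with $(S_0)_{ij}\ne0$ for some $j\in\Lambda$. For $a=z'$ and for $a=\bar z$ we have $\hat Pa=0$ and $\hat q\tr a=0$. Skew-symmetry therefore gives
\begin{equation}\label{skew}
a\tr s+\sum_{i<N}z_i(\hat Sa)_i=z_N\,\alpha\tr a .
\end{equation}
Take $a=z'$. By \eqref{margin}, every term on the left is nonnegative, and $(\hat Sz')_i\ge\eps_0/U$ for $i\in Z$. Thus
\[
\sum_{i\in Z}z_i\le\frac{2NU}{\eps_0}\,\Gamma^Nz_N\le\Gamma^{N+1}z_N .
\]
Now take $a=\bar z$. Only indices $i\in Z$ contribute to the sum in \eqref{skew}. By \eqref{large},
\[
\frac R4\,z_N\le2\,z\tr s+2NU\ell\,\Gamma^{N+1}z_N\le4N\zeta^3+\frac R{\Gamma^2}\,z_N .
\]
Hence $z_N\le32N\zeta^3/R<\zeta$, contrary to the hypothesis.
\end{proof}

\section{Proofs of the stability section}

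We use the following result \cite[Theorem~19.5]{Higham}. Let a nonsingular system $F\xi=r$ of order $N$ be solved by Householder QR and back substitution, with $N^2u$ sufficiently small. Then the computed solution satisfies $(F+\delta F)\xi=r+\delta r$, where
\begin{equation}\label{QR}
\|\delta F\|_F\le O(N^2u)\|F\|_F,\qquad\|\delta r\|_2\le O(N^2u)\|r\|_2 .
\end{equation}
Double sums are evaluated row by row. Their rounding error is then at most $O(Nu)$ times the sum of the moduli of the terms.

\begin{proof}[Proof of Theorem~\ref{thm:iter}]
Tildes mark computed quantities. The symbols $\beta,X^\circ,w^\circ,B$ denote the exact values that belong to the stored $X$, $\tau$ and $\tau'$. The tree is found by comparisons alone, so it is exact. By Lemmas~\ref{lem:init} and~\ref{lem:reset}, both $H$ and $H^\circ$ are positive semidefinite.

\emph{Reset step.} By \eqref{cut}, formula \eqref{beta} has $O(N^2)$ terms of modulus at most $\gamma_a$. Hence $|\tilde\beta-\beta|\le O(N^3u)\gamma$. By Lemma~\ref{lem:shift}, the triple $X\ominus\tilde\beta=X^\circ\ominus(\tilde\beta-\beta)$ is within $O(N^4u)$ of $X^\circ$. Carrying out the shift takes at most $N$ additions per entry. Their total size is a small fraction of that entry, so they add a relative error $O(Nu)$. Therefore
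\begin{equation}\label{err}
\tilde X^\circ\text{ is within }O(N^4u)\text{ of }X^\circ,\qquad\|\tilde w^\circ-w^\circ\|_\infty\le O(N^3u)\,\kappa\tau .
\end{equation}

\emph{Linear system.} By Lemma~\ref{lem:B} and \eqref{err},
\[
|B_{ab}|\le O(N^2)\min\{\gamma_a,\gamma_b\},\qquad|\tilde B_{ab}-B_{ab}|\le O(N^6u)\min\{\gamma_a,\gamma_b\}.
\]
Since $\min\{\gamma_a,\gamma_b\}\le\sqrt{\gamma_a\gamma_b}$, the matrix in \eqref{newton} has Frobenius norm $O(N^3)$ and is formed with error $O(N^7u)$. Since $\gamma_a\ge\kappa\tau$, each entry of the right-hand side is $O(N)\sqrt{\kappa\tau}$ and is formed with error $O(N^4u)\sqrt{\kappa\tau}$. By \eqref{QR}, the computed $\xi$ solves \eqref{newton} with perturbations
\[
\|E\|_2=O(N^7u),\qquad\|f\|_2=O(N^5u)\sqrt{\kappa\tau}.
\]
For $C_2$ large, these satisfy \eqref{Ef}. Every matrix this close to the one in \eqref{newton} has a positive definite symmetric part. So the computed triangular factor is nonsingular, and there is no breakdown.

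\emph{Update.} Let $d:=\one+TW^{-1/2}\xi$ be formed exactly from the computed $\xi$. By Theorem~\ref{thm:path}, $\|d-\one\|_2\le0.18$ and $(X^\circ)^d\in\cN(\tau',4N\omega)$. By \eqref{basis}, each $d_i-1$ is a sum of at most $N$ numbers of modulus below $1$. Hence $\tilde d$ is within $O(N^2u)$ of $d$, and $z'>0$. With \eqref{err}, it follows that $X'$ is within $O(N^4u)$ of $(X^\circ)^d$. Thus $X'\in\cN(\tau',5N\omega)=\cN(\tau',\nu)$.

The same vector $\tilde d$ rescales both $\tilde X^\circ$ and $z$. So $(X')^{1/z'}$ is within $O(u)$ of $(\tilde X^\circ)^{1/z}$. By \eqref{err} and Lemma~\ref{lem:reset}, the latter is within $O(N^5\omega)$ of $X^{1/z}$. None of the constants in these estimates depends on $C_1$ or $C_2$.
\end{proof}

\section{Method parameters}

We write $\lfloor\cdot\rfloor_2$ and $\lceil\cdot\rceil_2$ for rounding down and up to a power of two. The constant $C_1$ is absolute and sufficiently large. The parameters are computed in the order shown.
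\begin{align*}
\eps_0&:=\lfloor\eps/(100N)\rfloor_2&&\text{total drift allowed in one pass}\\
\Gamma&:=\lceil20N^2U^2/\eps_0\rceil_2&&\text{ratio beyond which a term is negligible}\\
R&:=\Gamma^{4N+8}&&\text{size of the starting point}\\
\zeta_0&:=\lfloor\tol/R\rfloor_2&&\text{largest threshold for setting entries to zero in (a)}\\
\tau_A&:=\Gamma R^2&&\text{start of the path}\\
\tau_E&:=(\zeta_0\Gamma^{-N})^3&&\text{end of the path}\\
\sigma&:=1-\lfloor1/(25\sqrt N)\rfloor_2&&\text{reduction of $\tau$ per iteration}\\
k_{\max}&:=100\lceil\sqrt N\rceil\log_2(\tau_A/\tau_E)&&\text{bound on the iterations in one pass}\\
\phi&:=\lfloor1/(32N^2)\rfloor_2&&\text{safety factor}\\
\omega&:=\lfloor\eps_0/(C_1N^5k_{\max})\rfloor_2&&\text{regularization}\\
\kappa&:=\phi^2/\omega\ \ (\ge2)&&\text{least weight of a tree edge, in units of $\tau$}\\
\nu&:=5N\omega&&\text{width of the envelope}
\end{align*}

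\end{document}
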